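# A PRIOR-FREE GUARANTEE FOR THE KNOWLEDGE-GRADIENT POLICY AT FINITE BUDGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knowledge-gradient policy for Bayesian ranking and selection with $M$ alternatives, independent normal priors, and normal noise of common known positive variance. We show that with $O(M^2N)$ measurements it attains at least the value of the optimal policy with $N$ measurements. With $O(MN\log(M/\epsilon))$ measurements, $0<\epsilon\le1$, its expected opportunity cost is at most $1+\epsilon$ times that policy's. When the two policies share a budget exceeding a constant multiple of $M\log M$, the ratio of their expected opportunity costs is $O(M\log M)$. All constants are universal, so none depends on the prior. For large $M$ we give priors on which this ratio is at least of order $M/\log M$. The budget factor needed to match the optimal value exactly is determined only to lie between orders $M$ and $M^2$.

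**Key words.** ranking and selection, knowledge gradient, value of information, approximation guarantees

**AMS subject classifications.** 62F07, 62F15, 62L05

## 1. Introduction

We consider an experimenter who must select one of $M\ge2$ alternatives after taking a limited number of noisy measurements. The unknown values of the alternatives have independent normal priors, and the noise is normal with a known positive variance common to all alternatives. The knowledge-gradient (KG) policy always takes the measurement that would be best if no other were to follow.

Write $V(s;N)$ for the optimal value with prior $s$ and $N$ measurements, $V^{KG}(s;N)$ for the value of KG, and $U(s)$ for the value under perfect information. The shortfall of a policy from $U(s)$ is its expected opportunity cost. Frazier, Powell, and Dayanik [2, Theorem 5.1] proved that $V^{KG}(s;N)\to U(s)$. At finite budgets they bounded $V-V^{KG}$ by $N-1$ times a constant depending on the prior [2, Corollary 6.1]. The first result does not say how long one must wait, and the second weakens as $N$ grows.

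In this article we show that the wait is controlled by $M$ alone. For a universal constant $C$, every prior in the model above, every $N\ge1$, and every $\epsilon\in[0,1]$,

$$U(s)-V^{KG}(s;T)\le(1+\epsilon)\big[U(s)-V(s;N)\big]\quad\text{whenever }T\ge CMN\min\{M,\log(M/\epsilon)\}.$$

At $\epsilon=0$ this reads $V^{KG}(s;T)\ge V(s;N)$ for $T\ge CM^2N$, with no error term. Letting $N\to\infty$ recovers the convergence theorem of [2].

We actually compare KG with a stronger benchmark, which measures every alternative $N$ times. Round-robin sampling attains this benchmark with $MN$ measurements by design. KG has no such safeguard. It can neglect an alternative for a long time, and its one-step criterion can understate the worth of repeated measurements by an arbitrarily large factor. The theorem limits the harm that this can do.

After formulating the problem in section 3 and describing the behavior of KG in section 4, we prove this theorem in section 5. In section 6 we deduce that, at any common budget of at least $CM\log M$, the opportunity cost of KG is $O(M\log M)$ times the optimal one and $O(\log M)$ times that of round-robin sampling. In section 7 we show that, for large $M$, the first ratio is sharp up to a factor of order $\log^2M$.

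## 2. Literature review

The KG policy is due to Gupta and Miescke [7]. Besides the results above, [2] proved it optimal for $M=2$ and for certain ordered noise-free problems. Frazier and Powell [1] studied the nonconcavity of the value of information, which is the main obstacle to a general guarantee.

The work closest to ours is that of Wang and Powell [14], who apply the greedy analysis of [10] and [4] to KG. They obtain a factor $1-1/e$ under adaptive submodularity, but show that this hypothesis fails for independent normal priors with nondegenerate noise. They also obtain that factor for a modified criterion, the prior-value of a policy, assuming that the value of information is submodular. Our results concern the actual value and assume no submodularity.

A second line of work fixes the true values of the alternatives. Ryzhov [11] found the limiting sampling ratios of KG. Li and Gao [9] bounded its error probability and simple regret beyond a time that depends on the instance, and Yang, Gao, and Ho [15] showed that its posterior convergence exponent need not be optimal. These results do not compare KG with the Bayes-optimal policy at a finite budget.

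Other policies have guarantees of related kinds. Komiyama et al. [8] attain the optimal order of Bayesian simple regret for Bernoulli rewards and a fixed regular prior. The policies of [3], [5], and [6] approximate the optimal expected reward within a constant factor, which does not bound the ratio of opportunity costs. Sellke and Valiant [13] compare Thompson sampling with the optimal policy in the number of suboptimal plays. We know of no earlier bound for KG, uniform over priors for general $M$, on either the budget factor or the ratio of opportunity costs.

Three standard ideas enter our proofs: the greedy recursion of [10], a threshold argument from prophet inequalities [12], and reweighting by a Doob transform.

## 3. Problem formulation

### 3.1. A formal model

We choose units in which the noise variance is 1. A state is $s=(\mu,\beta)\in\mathbb R^M\times(0,\infty]^M$, under which the true values $Y_x\sim\mathcal N(\mu_x,1/\beta_x)$ are independent. We assume that some $\beta_x$ is finite, since otherwise all policies have the same value.

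Measuring $x$ a total of $t$ times raises its precision by $t$. It changes the posterior mean by a centered normal variable of variance

$$v(\beta_x,t)=\frac1{\beta_x}-\frac1{\beta_x+t}=\Big(\beta_x+\frac{\beta_x^2}{t}\Big)^{-1}.$$

We may therefore take independent standard Brownian motions $B_x$ and define the *path* of $x$ by

$$\mu_x(t)=\mu_x+B_x(v(\beta_x,t)),\qquad 0\le t\le\infty,$$

with $Y_x=\mu_x(\infty)$.

Let $x^n$ be the alternative chosen at time $n\ge0$, and let $\eta_x^n$ count the measurements of $x$ before time $n$. The state $S^n$ has components $\mu_x^n=\mu_x(\eta_x^n)$ and $\beta_x^n=\beta_x+\eta_x^n$. Given the history $\mathcal F^n$, the unobserved increments of the paths are independent and are distributed as for the prior $S^n$. A superscript $n$ on a function of the state means evaluation at $S^n$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

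### 3.2. Value functions and a benchmark

Put $m=\max_x\mu_x$. The value of a policy with budget $N$ is $\mathbb E[m^N]$, and $V(s;N)$ is its supremum over policies. For $\mathbf t\in[0,\infty]^M$ define

$$W_{\mathbf t}(s)=\mathbb E\max_x\mu_x(t_x).$$

We write $W_t$ when every $t_x$ equals $t$. Thus $W_0=m$ and $W_\infty=U$. Let $e_x$ be the $x$th unit vector.

**PROPOSITION 3.1.**

(i) *$W_{\mathbf t}$ is nondecreasing in $\mathbf t$, and $\mathbb E\,W_{\mathbf t}(S^1)=W_{\mathbf t+e_x}(s)$ if $x^0=x$. Under every policy, $U(S^n)$ is a martingale, while $m^n$, $W_t(S^n)$, and*

$$H^n:=\mathbb E\big[\max_x\mu_x(\eta_x^n\vee t)\mid\mathcal F^n\big]$$

*are submartingales. Moreover, $H^0=W_t(s)$ and $H^n\le W_t(S^n)$.*

(ii) *$V(s;N)\le W_N(s)$.*

(iii) *$W_t(s)$ is a convex function of $1/t\in[0,\infty)$.*

*Proof.* For independent standard normal $Z_x$, the function $\sigma\mapsto\mathbb E\max_x(\mu_x+\sigma_xZ_x)$ is convex and even in each coordinate. It is therefore nondecreasing in each $\sigma_x\ge0$. Its value at $\sigma_x=(\beta_x+\beta_x^2/t_x)^{-1/2}$ is $W_{\mathbf t}$, and this $\sigma_x$ is nondecreasing in $t_x$ and convex in $1/t_x$. This gives monotonicity and (iii).

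The identity in (i) follows from independence of increments. The rest of (i) follows from that identity, because $H^n=W_{\mathbf t}(S^n)$ with $t_x=(t-\eta_x^n)^+$. Finally, (ii) follows by induction from Bellman's equation, since $\mathbb E\,W_{N-1}(S^1)\le W_N(s)$ for every first decision. ∎

Part (iii) will stand in for the concavity in $t$ that the problem lacks.

## 4. The knowledge-gradient policy

### 4.1. Definition

A *leader* is an alternative with $\mu_x=m$. A *rival* of $x$ is an alternative $o\ne x$ having the largest mean among those other than $x$. Set

$$\Delta_x=|\mu_x-\mu_o|,\qquad z_x=\beta_x\Delta_x .$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $f(z)=z\Phi(z)+\varphi(z)$. The gain from measuring only $x$, and doing so $t$ times, is

$$\nu_x(t):=W_{te_x}-m=\psi(v(\beta_x,t),\Delta_x),\qquad \psi(v,d):=\mathbb E(\sqrt vZ-d)^+=\sqrt v\,f(-d/\sqrt v).$$

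KG chooses a maximizer of $\nu_x(1)$, with ties resolved by index; see [7] and [2, Theorem 4.1]. Its choice always has finite precision. From now on $x^n$ and $S^n$ refer to KG.

Two KG measurements are worth at least as much as two measurements of its first choice, because the second decision is one-step optimal. Hence, for every stopping time $\sigma\le T$,

$$V^{KG}(s;T+2)\ge\mathbb E\big[m^\sigma+\nu^\sigma_{x^\sigma}(2)\big].\tag{1}$$

We also use freely that $V^{KG}(s;T)$ is nondecreasing in $T$, and that $V^{KG}(s;T+T')\ge\mathbb E\,V^{KG}(S^\sigma;T')$ for such $\sigma$.

### 4.2. Behavior

We begin with three facts about the gains $\nu_x$. The second is close to [2, Remark 4.2]. The proofs are in Appendix A.

**LEMMA 4.1.** *Let $\beta_x<\infty$, $0<t\le t'\le\infty$, and $g>0$. Then*

$$1\le\frac{\nu_x(t')}{\nu_x(t)}\exp\Big\{-\frac{z_x^2}{2}\Big(\frac1t-\frac1{t'}\Big)\Big\}\le\Big(\frac{t'}t\Big)^{3/2},\tag{2}$$

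$$\nu_x(1)\ge g\,\Phi\big(-(\Delta_x+g)\sqrt{\beta_x+\beta_x^2}\,\big).\tag{3}$$

*In particular, $\nu_x(2)\ge e^{z_x^2/4}\nu_x(1)$.*

**LEMMA 4.2.** *If $x$ maximizes $\nu_x(t)$ for some $t>0$, then every rival of $x$ and every leader has precision at least $\beta_x$.*

**LEMMA 4.3.** *If a leader has precision at least $3t$, then $W_t-m\le M\max_x\nu_x(3t)$.*

When KG chooses an alternative with large $z_x$, Lemma 4.1 shows that the next two measurements together gain far more than any single measurement would. The next proposition shows that such a choice is never long in coming. It also allows one path to be biased upward, which will let us condition on a rare favorable outcome.

**PROPOSITION 4.1.** *Let $w\ge1$, let $K\ge288w^2$ be an integer, and put*

$$\tau=\inf\{n:\beta^n_{x^n}\ge K,\ z^n_{x^n}>w\}.$$

*Let $\mathbb Q$ be either $\mathbb P$ or a law whose density is a nondecreasing function of $\mu_x(t)$, for one alternative $x$ and one integer $t$.*

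(i) *Let $\sigma$ be a stopping time. On $\{\sigma<\tau,\ \beta^\sigma_{x^\sigma}\ge K\}$, with $r=w/\beta^\sigma_{x^\sigma}$ and any $J>0$,*

$$\mathbb Q\big(m^n\le m^\sigma-Jr\text{ for some }n\in[\sigma,\tau]\mid\mathcal F^\sigma\big)\le2^{(1-J)/2}.$$

(ii) *$\mathbb E_{\mathbb Q}[\eta_y^\tau]\le9K$ for every $y$, except possibly for $y=x$ when $\mathbb Q\ne\mathbb P$.*

The proof is in Appendix A. It rests on a supermartingale formed from the two largest means among the alternatives of high precision.

## 5. Optimality up to a budget factor

Fix $\epsilon\in[0,1]$ and define

$$L=\min\{M,\log(M/\epsilon)\},\qquad W_t^\epsilon=W_t-\epsilon(U-W_t),$$

with $L=M$ when $\epsilon=0$. Note that $L\ge\log M$. Like $W_t$, the quantity $W_t^\epsilon$ is nondecreasing in $t$, convex in $1/t$, and a submartingale along $S^n$.

We first show that KG covers half the distance from $m$ to $W_t^\epsilon$ in $O(MtL)$ measurements. We then show that it reaches $W_{1/4}$ in $O(M\log M)$ measurements. Convexity in $1/t$ turns these two facts into the theorem. Proofs not given here are in Appendix A.

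The case $L=M$ requires a separate estimate for an alternative whose chance of changing the selection is exponentially small.

**PROPOSITION 5.1.** *There is a universal constant $C_0\ge1000$ with the following property. Let $t\ge1$ and $k=\lceil C_0Mt\rceil$. Suppose that $\beta_x<\infty$, that $z_x\ge40\sqrt k$, and that $x$ has a rival $o$ with $\beta_o\ge\max\{\beta_x,k\}$. Then*

$$V^{KG}(s;Mk+2)\ge m+M\nu_x(t).$$

Now fix an integer $t\ge1$. For a sufficiently large universal constant $C_1$, put

$$w^2=C_1tL,\qquad K'=\lceil288(25w)^2\rceil,\qquad K=36K'.$$

Let $y$ be the choice of KG in state $s$. We call $s$

- *early* if $\beta_y<K$;
- *near* if $\beta_y\ge K$ and $z_y\le w$;
- *far* if $\beta_y\ge K$ and $z_y>w$.

**LEMMA 5.1.** *In a near state, $V^{KG}(s;MK+2)\ge m+w/(2\beta_y)$.*

**LEMMA 5.2.** *In a far state, $V^{KG}(s;MK+2)\ge W_t^{\epsilon/2}(s)$.*

At most $MK$ measurements are made in early states, and Proposition 4.1 bounds the time needed to reach a far state. Lemma 5.1 pays for the loss on the event that this time is unusually long. Together these give the following result.

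**PROPOSITION 5.2.** *For every state $s$, integer $t\ge1$, and integer $T\ge CMtL$,*

$$V^{KG}(s;T)\ge\tfrac12\big[m+W_t^\epsilon(s)\big].$$

**PROPOSITION 5.3.** *For every state $s$ and integer $T\ge CM\log M$, we have $V^{KG}(s;T)\ge W_{1/4}(s)$.*

**THEOREM 5.1.** *There is a universal constant $C_*\ge2$ such that, in the model of section 3, for all $M\ge2$, all states $s$, all $\epsilon\in[0,1]$, and all integers $N\ge1$ and $T\ge C_*MNL$,*

$$U(s)-V^{KG}(s;T)\le(1+\epsilon)\big[U(s)-W_N(s)\big]\le(1+\epsilon)\big[U(s)-V(s;N)\big].$$

*In particular, $V^{KG}(s;T)\ge W_N(s)\ge V(s;N)$ whenever $T\ge C_*M^2N$.*

*Proof.* Suppose that $V^{KG}(s;T)\ge W_t^\epsilon(s)$ for some real $t\ge1/4$. Apply Proposition 5.2 at $S^T$ with the integer $\lceil2t\rceil\le4t$. For some $T'\le CMtL$ this gives

$$V^{KG}(s;T+T')\ge\tfrac12\mathbb E\big[m^T+W^\epsilon_{2t}(S^T)\big]\ge\tfrac12\big[W_t^\epsilon(s)+W_{2t}^\epsilon(s)\big]\ge W^\epsilon_{4t/3}(s).$$

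The last inequality is convexity in $1/t$.

Proposition 5.3 starts the recursion at $t=1/4$. We repeat it until $t\ge N$. The budgets form a geometric series with sum $O(MNL)$, and the resulting bound $V^{KG}\ge W_N^\epsilon$ is the first inequality. The second is Proposition 3.1(ii). ∎

## 6. Bound on suboptimality

We now give the competing policies the same budget as KG. Let $V^{RR}(s;T)$ be the value of measuring the alternatives in rotation.

**COROLLARY 6.1.** *For every state $s$ and integer $T\ge C_*M\log M$,*

$$U(s)-V^{KG}(s;T)\le4C_*M\log M\,\big[U(s)-V(s;T)\big],$$

$$U(s)-V^{KG}(s;T)\le8C_*\log M\,\big[U(s)-V^{RR}(s;T)\big].$$

*Proof.* Let $N=\lfloor T/(C_*M\log M)\rfloor$, so that $N\ge T/(2C_*M\log M)$. The function $U-W_t$ is concave in $1/t$ and vanishes at $1/t=0$. Hence $t(U-W_t)$ is nondecreasing in $t$. Theorem 5.1 with $\epsilon=1$ now gives

$$U-V^{KG}(s;T)\le\frac{2t}{N}(U-W_t)\qquad\text{for every }t\ge N.$$

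For the first claim take $t=T$. For the second take $t=\lceil T/M\rceil\le2T/M$ and use $V^{RR}(s;T)\le W_t$. ∎

For each prior these bounds tend to zero as $T$ grows, in contrast with the bound of [2, Corollary 6.1].

## 7. Limits on the guarantee

The dependence on $M$ cannot be removed, even though the comparison policy has only $N$ measurements in all.

**THEOREM 7.1.** *There are universal constants $c$, $C$, and $M_0$ for which the following hold.*

(i) *If $M\ge3$ and $N\ge100$, some prior satisfies $V^{KG}(s;T)<V(s;N)$ for all $T\le(M-2)\lfloor N/100\rfloor$.*

(ii) *If $M\ge M_0$ and $N\ge C\log M$, some prior satisfies*

$$U(s)-V^{KG}(s;T)>2\big[U(s)-V(s;N)\big]\qquad\text{for all }T\le cMN/\log M.$$

(iii) *If $M\ge M_0$ and $N\ge M$, some prior satisfies*

$$U(s)-V^{KG}(s;N)\ge\frac{cM}{\log M}\big[U(s)-V(s;N)\big]>0.$$

The proof is in Appendix A. The priors contain one known alternative, one worth studying, and $M-2$ that are almost worthless but initially have larger one-step gains.

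## 8. Conclusion

For independent normal priors and common known noise variance, KG matches the optimal policy once its budget is enlarged by a factor depending only on $M$. For large $M$ and budgets of at least $C_*M\log M$, the worst-case ratio of its opportunity cost to the optimal one lies between orders $M/\log M$ and $M\log M$.

Several questions remain. We have not closed the gap between the budget factors $M$ and $M^2$ at $\epsilon=0$. Our constants are large, and we have not tried to reduce them. The proofs also use that all alternatives share one noise variance, so that a single ordering by precision governs every comparison. They do not cover unequal variances or correlated priors.

## Appendix A. Proofs

We use the following standard facts for $\zeta\ge0$. The ratio $\Phi(-\zeta)/\varphi(\zeta)$ is decreasing and lies between $1/(1+\zeta)$ and $2/(1+\zeta)$. Also, $f(-\zeta)\le\min\{\varphi(\zeta),\Phi(-\zeta)/\zeta\}$.

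### Proof of Lemma 4.1

Two changes of variable give

$$\sqrt{2\pi}\,e^{d^2/(2v)}\psi(v,d)=v^{1/2}\int_0^\infty ue^{-ud/\sqrt v-u^2/2}\,du=v^{3/2}\int_0^\infty ue^{-ud-vu^2/2}\,du.$$

The middle expression increases with $v$, and the last integral decreases with $v$. Now (2) follows from

$$\frac1{v(\beta,t)}-\frac1{v(\beta,t')}=\beta^2\Big(\frac1t-\frac1{t'}\Big),\qquad\frac{v(\beta,t')}{v(\beta,t)}\le\frac{t'}t.$$

Inequality (3) is Markov's inequality. ∎

### Proof of Lemma 4.2

A rival $o$ of $x$ satisfies $\Delta_o\le\Delta_x$. If $\beta_o<\beta_x$, then $\nu_o(t)>\nu_x(t)$, because $\psi$ increases strictly in $v$ and decreases in $d$. This is a contradiction. Every leader other than $x$ is a rival of $x$. ∎

### Proof of Lemma 4.3

Let $b$ be the given leader. Then

$$W_t-m=\mathbb E\max_x[\mu_x(t)-\mu_b(t)]\le\sum_{x\ne b}\psi\big(v(\beta_x,t)+v(\beta_b,t),\,\mu_b-\mu_x\big).$$

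Fix $x$, and let $\gamma\le\gamma'$ be the precisions $\beta_x,\beta_b$ in increasing order. Since $\gamma'\ge3t$,

$$v(\gamma',t)=\frac t{\gamma'(\gamma'+t)}\le\frac{2t}{(\gamma+t)(\gamma+3t)}=v(\gamma,3t)-v(\gamma,t).$$

Both $\Delta_x$ and $\Delta_b$ are at most $\mu_b-\mu_x$. The summand is therefore at most $\max\{\nu_x(3t),\nu_b(3t)\}$. ∎

### Proof of Proposition 4.1

We first claim that, for $0\le\lambda\le2/3$ and real $u$,

$$(1-\lambda+\lambda e^u)^{-1/2}+(1-\lambda+\lambda e^{-u})^{-1/2}\le2.\tag{4}$$

Put $h=\cosh u-1$. The two expressions in parentheses have sum $2+2\lambda h$ and product $P=1+2\lambda(1-\lambda)h$. Since $\sqrt P\le1+\lambda(1-\lambda)h$, the square of the left side of (4) is at most

$$\frac{4+2\lambda h+2\lambda(1-\lambda)h}{P}.$$

This is at most 4 when $3(1-\lambda)\ge1$, which proves the claim.

Consequently $\mathbb E(1-\lambda+\lambda e^X)^{-1/2}\le1$ for every centered normal $X$. The same holds if the law of $X$ is reweighted by a nondecreasing density, because the integrand is nonincreasing. Under $\mathbb Q$, the next increment of $x$ is reweighted in this way. The future increments of the other paths keep their original conditional law.

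(i) Let $\bar\beta=\beta^\sigma_{x^\sigma}$. For $n\ge\sigma$ define

$$\mathcal A^n=\{i:\beta_i^n\ge\bar\beta\},\qquad\Sigma^n=\max_{i\ne j\in\mathcal A^n}\big(2^{\mu_i^n/r}+2^{\mu_j^n/r}\big).$$

The sets $\mathcal A^n$ increase with $n$. By Lemma 4.2, $\mathcal A^\sigma$ contains $x^\sigma$, its rivals, and the leaders.

Let $\sigma\le n<\tau$ and fix a maximizing pair $i,j$. If $x^n$ is outside the pair, then $\Sigma^{n+1}\ge\Sigma^n$. Suppose instead that $x^n=i$. Its rivals belong to $\mathcal A^n$ by Lemma 4.2, so $j$ is one of them. Since $n<\tau$, we have $\mu_i^n-\mu_j^n\le w/\beta_i^n\le r$. Hence

$$\lambda:=2^{\mu_i^n/r}/\Sigma^n\le2/3,\qquad\Sigma^{n+1}/\Sigma^n\ge1-\lambda+\lambda e^X,$$

where $X=(\mu_i^{n+1}-\mu_i^n)(\log2)/r$.

Thus $(\Sigma^{n\wedge\tau}/\Sigma^\sigma)^{-1/2}$, $n\ge\sigma$, is a nonnegative $\mathbb Q$-supermartingale starting at 1. We have $\Sigma^\sigma\ge2^{m^\sigma/r}$ and $\Sigma^n\le2\cdot2^{m^n/r}$. The supermartingale is therefore at least $2^{(J-1)/2}$ whenever $m^n\le m^\sigma-Jr$. The maximal inequality for nonnegative supermartingales gives (i).

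(ii) Let $\sigma_i$ be the time at which $y$ is chosen for the $(iK+1)$st time, $i\ge1$. Condition on $\mathcal F^{\sigma_i}$, on the event $\sigma_i<\tau$. Then $\bar\beta=\beta_y^{\sigma_i}\ge K$, and $v(\bar\beta,K)\ge K/(2\bar\beta^2)$. Put $r=w/\bar\beta$.

With probability at least $\Phi(-8w\sqrt{2/K})\ge\Phi(-2/3)>1/4$, the path of $y$ is lower by at least $8r$ after $K$ further measurements. By (i), with probability at least $7/8$, $m^n$ stays above $m^{\sigma_i}-7r$ through time $\tau$. When both events occur, $\sigma_{i+1}<\tau$ is impossible: at that time we would have $\Delta_y>r$, and hence $z_y>w$.

It follows that $\mathbb Q(\sigma_i<\tau)\le(7/8)^{i-1}$. Since $\eta_y^\tau\le K+K\sum_{i\ge1}1_{\{\sigma_i<\tau\}}$, its expectation is at most $9K$. ∎

### A steering lemma

For Proposition 5.1 we need to prescribe the approximate course of a path.

**LEMMA A.1.** *Consider a path with initial precision $\beta<\infty$. Let $\xi(i)$ be its displacement in a chosen direction after $i$ measurements. For $d\ge0$ and an integer $k\ge1$, put $p_0=\Phi(-d/\sqrt{v(\beta,k)})$. There is an event determined by this path, of probability between $p_0/4$ and $p_0$, on which $\xi(k)\ge d$ and*

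$$\frac{di-\sqrt k}{\beta+i}\le\xi(i)\le d+\frac{2\sqrt k}{\beta},\qquad0\le i\le k.$$

On this event we say that the path is *steered by $d$ in $k$ steps*.

*Proof.* Put $\lambda_i=v(\beta,i)/v(\beta,k)$, which lies between $i/(\beta+i)$ and 1. The process $(\beta+i)[\xi(i)-\lambda_i\xi(k)]$ is independent of $\xi(k)$ and has covariance $i(k-i')/k$ for $i\le i'$. It is thus a Brownian bridge on $[0,k]$, and its absolute value stays at most $\sqrt k$ with probability at least $1-2e^{-2}>1/2$.

Intersect this event with $\{d\le\xi(k)\le d+\sqrt{v(\beta,k)}\}$, which has probability between $p_0/2$ and $p_0$. The stated bounds follow from $v(\beta,k)\le k/\beta^2$. ∎

### Proof of Proposition 5.1

Write $\beta,\Delta,z$ for $\beta_x,\Delta_x,z_x$, and set

$$j=z^2/t\ge1600M,\qquad g=\frac z{20(\beta+t)},\qquad d=\Delta+2g,\qquad t'=\lceil4t\rceil\le k.$$

Note that $g\le\Delta/20$ and $g\le z/20$. Label the pair $\{x,o\}$ as $\{a,b\}$, where $b$ is a leader. *Forward* means upward for $a$ and downward for $b$.

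We construct an event on which KG must soon either see $b$ overtaken by $g$ or face a large two-step gain.

*Step 1: the path of $x$.* Let $E_x$ be the event that $x$ is steered forward by $d$ in $t'$ steps, and let $p=\mathbb P(E_x)$. Put $\zeta^2=d^2/v(\beta,t')$ and $\zeta_0^2=\Delta^2/v(\beta,t)$. Since $d^2-\Delta^2\le8g\Delta$,

$$\zeta^2\le d^2\,\frac{\beta(\beta+t)}t-\frac{3d^2\beta^2}{4t}\le\zeta_0^2+\frac25j-\frac34j\le\zeta_0^2-\frac j3.$$

Therefore $p\ge\frac14e^{j/6}\Phi(-\zeta_0)$. Also $\nu_x(t)\le\Phi(-\zeta_0)\,v(\beta,t)/\Delta$, and $v(\beta,t)/\Delta=20g/j\le g$. Thus

$$gp\ge\tfrac14e^{j/6}\nu_x(t).\tag{5}$$

*Step 2: the other paths.* Call $o$ *passive* if $\beta_o\ge500(\beta+t)$, and *active* otherwise. Let $u=5z$ in the passive case and $u=10^4z$ in the active case. For $y\ne x$ put

$$r_y=u/(\beta_y+k).$$

Let $q$ maximize $\mu_y-r_y$ over $y\ne x$, taking $q=o$ when possible. Since $\mu_q\le\mu_o$, either $q=o$ or $\beta_q>\beta_o$. In both cases $\beta_q\ge k$, and in both the passive case and the case $q\ne o$ we have $\beta_q>\beta$.

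Steer each $y\ne x$ of finite precision in $k$ steps, as follows:

- an active $o$ goes forward by $3\Delta$;
- $q$, unless it is an active $o$, goes upward by $3r_q$;
- every remaining $y$ goes downward by $3r_y$.

If $\beta_y\ge k$, then $\sqrt k/\beta_y\le r_y$. Under the last two rules, such a path therefore moves at most $r_y$ against its assigned direction and at most $5r_y$ along it. In particular, a passive $o$ moves at most $5r_o\le g$ either way.

If $o$ is active, then $\beta_o\ge k\ge1000t$ forces $\beta>t$ and $\beta_o<1000\beta$. Hence $r_o\ge u/(2\beta_o)\ge5\Delta$ and $\sqrt k/\beta_o\le z/(40\beta)\le g$. So $o$ moves at most $g$ backward and at most $3\Delta+2g\le r_o$ forward.

In all cases, throughout the steered steps,

$$o\text{ moves at most }g\text{ backward},\qquad q\text{ stays at or above }\mu_q-r_q.\tag{6}$$

Each steering distance is at most $3r_y$, and $(3r_y)^2/v(\beta_y,k)\le9u^2/k$. Since $z^2\ge k$, each steering event has probability at least $e^{-Cz^2/k}$, where $C$ does not depend on $C_0$. Let $E$ be the intersection of these events with $E_x$. For $C_0$ large enough, independence gives

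$$\mathbb P(E)\ge p\,e^{-CMz^2/k}\ge p\,e^{-j/12}.\tag{7}$$

*Step 3: a stopping time.* Put $g^n=gp$ if $\eta_x^n=0$, and $g^n=g$ otherwise. Let $\sigma$ be the first $n$ at which

$$\Pi^n:=m^n-\mu_b^n+\nu^n_{x^n}(2)\ge g^n.$$

We claim that $\sigma\le Mk$ on $E$. Suppose that $E$ occurs, that $n<\sigma$, that $\eta_x^n\le t'$, and that all other counts are at most $k$. It suffices to show that these bounds on the counts still hold at time $n+1$, since they cannot hold at time $Mk+1$.

Let $\xi_x,\xi_o$ be the forward displacements at time $n$. Then

$$\xi_x+\xi_o-\Delta=\mu_a^n-\mu_b^n\le m^n-\mu_b^n<g.$$

By (6), $\xi_x<d$, so $i:=\eta_x^n<t'$. Also $\xi_x\ge-\sqrt{t'}/\beta\ge-\Delta$, so $\xi_o<3\Delta$. An active $o$ has thus been measured fewer than $k$ times.

Both $x$ and its current rival have means between $\min\{\mu_a^n,\mu_b^n\}$ and $m^n$. Hence

$$\Delta_x^n\le g+(\Delta-\xi_x-\xi_o)^+\le\max\{g,\,d-\xi_x\}.$$

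Suppose $i\ge1$. Lemma A.1 gives $d-\xi_x\le(d\beta+\sqrt{t'})/(\beta+i)$, and $i<4t$ gives $g\le z/(5(\beta+i))$. So $\Delta_x^n+g\le2z/(\beta+i)$, and (3) yields

$$\nu_x^n(1)\ge g\Phi(-3z)\ge ge^{-5z^2}.$$

Suppose $i=0$. Then (3) yields $\nu_x^n(1)\ge g\Phi(-\zeta_1)$, where $\zeta_1^2=(d+g)^2(\beta+\beta^2)$. Here

$$0\le\zeta_1^2-\zeta^2\le g(2d+g)\beta+(d+g)^2\beta^2\le2z^2.$$

Therefore $\Phi(-\zeta_1)\ge\Phi(-\zeta)e^{-z^2}/(2+4z)\ge pe^{-5z^2}$.

In both cases $\nu_x^n(1)\ge g^ne^{-5z^2}$. The choice $y=x^n$ consequently satisfies

$$g^n>\nu_y^n(2)\ge e^{(z_y^n)^2/4}\,\nu_x^n(1)\ge g^n\,e^{(z_y^n)^2/4-5z^2},$$

and so $z_y^n\le5z\le u$. If $y$ had already been measured $k$ times, this would mean $\Delta_y^n\le r_y$. We have excluded this count for $x$ and for an active $o$. Two possibilities remain.

If $y$ is steered downward, then (6) and the definition of $q$ give

$$\mu_y^n\le\mu_y-3r_y\le\mu_q-r_q-2r_y\le\mu_q^n-2r_y,$$

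which contradicts $\Delta_y^n\le r_y$.

If $y=q$ is steered upward, let $y'$ be its current rival. Lemma 4.2 gives $\beta_{y'}^n\ge\beta_q+k$, so $\beta_{y'}\ge\beta_q$. Thus $y'$ is neither $x$ nor an active $o$, both of which have smaller initial precision than $q$. It is therefore steered downward or known exactly, and $r_{y'}\le r_q$. Hence

$$\mu_{y'}^n\le\mu_{y'}+r_{y'}\le\mu_q-r_q+2r_{y'}\le\mu_q^n-2r_q,$$

again a contradiction. This proves the claim.

*Step 4: the gain.* The process $\mu_b^n$ is a martingale starting at $m$, and $\Pi^n\ge0$. By (1),

$$V^{KG}(s;Mk+2)-m\ge gp\,\mathbb P(\sigma\le Mk,\ \eta_x^\sigma=0)+g\,\mathbb P(\sigma\le Mk,\ \eta_x^\sigma>0).$$

The first event is determined by the paths other than that of $x$, so it is independent of $E_x$. The right side is therefore at least $g\,\mathbb P(\{\sigma\le Mk\}\cap E_x)\ge g\,\mathbb P(E)$. By (5) and (7), this is at least $\frac14e^{j/12}\nu_x(t)\ge M\nu_x(t)$. ∎

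### Proof of Lemma 5.1

Let $o$ be a rival of $y$, and put

$$r=w/\beta_y,\qquad D^n=2m^n-\mu_y^n-\mu_o^n\ge0.$$

Then $D^0=\Delta_y\le r$ and $\Delta_y^n\le D^n$. Let $\sigma$ be the first $n$ with $D^n+2\nu^n_{x^n}(2)\ge4r$.

Suppose that $n<\sigma$ and $\eta_y^n\le\beta_y$. Then $\Delta_y^n<4r$ and $1\le\beta_y^n\le2\beta_y$, so (3) gives $\nu_y^n(1)\ge r\Phi(-15w)$. By Lemma 4.1,

$$2r>\nu^n_{x^n}(2)\ge e^{(z^n_{x^n})^2/4}\,r\,\Phi(-15w).$$

Since $w\ge1$, this implies $z^n_{x^n}\le25w$.

Let $\tau'$ be the stopping time of Proposition 4.1 with parameters $25w$ and $K'$. We have just shown that $\sigma\le\tau'$ whenever $\eta_y^{\tau'}\le\beta_y$ and $\tau'<\infty$. By that proposition and Markov's inequality, each of the events $\{\tau'>MK\}$ and $\{\eta_y^{\tau'}>\beta_y\}$ has probability at most $9K'/K=1/4$. Hence $\mathbb P(\sigma\le MK)\ge1/2$.

Apply (1) at $\sigma\wedge MK$, using that $\mu_y^n+\mu_o^n$ is a martingale. This gives

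$$2\big[V^{KG}(s;MK+2)-m\big]+D^0\ge2r,$$

and the lemma follows from $D^0\le r$. ∎

### Proof of Lemma 5.2

The leaders have precision at least $K\ge3t$ by Lemma 4.2. Let $x$ maximize $\nu_x(3t)$, so that $W_t-m\le M\nu_x(3t)$ by Lemma 4.3. We consider three cases.

First suppose that $z_x\le w/2$. Lemma 4.1 and $z_y>w$ give

$$\nu_x(3t)\le(3t)^{3/2}e^{w^2/8}\nu_y(1)\le(3t)^{3/2}e^{-w^2/8}\nu_y(2)\le\nu_y(2)/M.$$

The last step holds for large $C_1$, since $w^2\ge C_1t\log M$. By (1), $V^{KG}(s;2)\ge W_t$.

Next suppose that $z_x>w/2$ and $L<M$. By (2), for $C_1\ge72$,

$$\nu_x(3t)\le e^{-w^2/(24t)}\nu_x(\infty)\le\frac\epsilon{3M}(U-m).$$

Thus $W_t-m\le\frac\epsilon3(U-m)$, which implies $W_t-m\le\frac\epsilon2(U-W_t)$. In this case $m\ge W_t^{\epsilon/2}$ already.

Finally suppose that $z_x>w/2$ and $L=M$. Put $k=\lceil3C_0Mt\rceil$. For large $C_1$ we have $z_x\ge40\sqrt k$ and $K\ge k$. A rival $o$ of $x$ has $\beta_o\ge\beta_x$ by Lemma 4.2. One of $x,o$ is a leader, so $\beta_o\ge K$. Proposition 5.1, applied with $3t$ in place of $t$, gives $V^{KG}(s;MK+2)\ge W_t$. ∎

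### Proof of Proposition 5.2

KG reaches a state that is not early within $MK$ measurements, and $m^n+W_t^\epsilon(S^n)$ is a submartingale. Since $K\le CtL$, it suffices to treat near and far states with a budget of $O(MK)$. Far states are covered by Lemma 5.2 and $V^{KG}\ge m$.

Let $s$ be near, with choice $y$. Let $\tau$ be the first time at which the state is far, and put

$$T=10^5MK,\qquad F=\{\tau>T\},\qquad\Lambda=W_t(s)-m,\qquad r=w/\beta_y,$$

$$G=V^{KG}(s;T+MK+2)-m.$$

The process $H^n-\frac\epsilon2[U(S^n)-H^n]$ is a submartingale starting at $W_t^{\epsilon/2}(s)$. It is bounded above both by $H^n$ and by $W_t^{\epsilon/2}(S^n)$. Stop it at $\tau\wedge T$, and apply Lemma 5.2 on the complement of $F$. This gives

$$m+G\ge W_t^{\epsilon/2}(s)-\mathbb E[H^T-m^T;F].\tag{8}$$

We now bound the last term. Let $X_x=(\mu_x(t)-m)^+$ and $\Lambda'=\mathbb E\max_xX_x$. A leader $b$ has $\beta_b\ge\beta_y$, and $w^2\ge t$, so

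$$\Lambda'\le\Lambda+\mathbb E(m-\mu_b(t))^+\le\Lambda+\sqrt t/\beta_b\le\Lambda+r.$$

The $X_x$ are independent, and $\mathbb P(\max_xX_x\le2\Lambda')\ge1/2$. With $\theta=m+2\Lambda'$ we obtain

$$\sum_x\mathbb E(\mu_x(t)-\theta)^+\le2\sum_x\mathbb E\big[(X_x-2\Lambda')^+;\ X_i\le2\Lambda'\text{ for all }i\ne x\big]\le2\Lambda'.\tag{9}$$

On every sample path,

$$\max_x\mu_x(\eta_x^T\vee t)-m^T\le2\Lambda'+(m-m^T)^++\sum_x(\mu_x(t)-\theta)^+1_{\{\eta_x^T<t\}}.\tag{10}$$

Put $\delta=10^{-4}$. We take expectations of the three terms of (10) over $F$.

For the first term, Proposition 4.1(ii) gives $\mathbb P(F)\le9MK/T\le\delta$. Its contribution is at most $2\Lambda'\delta$.

For the second, Proposition 4.1(i) with $\sigma=0$ gives

$$\mathbb E[(m-m^T)^+;F]\le r\int_0^\infty\min\{\delta,2^{(1-J)/2}\}\,dJ\le r\sqrt\delta\int_0^\infty2^{(1-J)/4}\,dJ\le7r\sqrt\delta.$$

For each nonzero summand of the third, let $\mathbb Q_x$ have density proportional to $(\mu_x(t)-\theta)^+$. On $F\cap\{\eta_x^T<t\}$, the other alternatives receive at least $T-t$ measurements before $\tau$. By Proposition 4.1(ii), this event has $\mathbb Q_x$-probability at most $9MK/(T-t)\le\delta$. By (9), the whole sum contributes at most $2\Lambda'\delta$.

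Adding these bounds gives

$$\mathbb E[H^T-m^T;F]\le4\delta(\Lambda+r)+7r\sqrt\delta\le(\Lambda+r)/8.$$

Lemma 5.1 shows that $r\le2G$. Thus (8) becomes $\frac54G\ge\frac78\Lambda-\frac\epsilon2(U-W_t)$. Since $\Lambda\ge0$ and $U\ge W_t$, we conclude that

$$G\ge\tfrac12\big[\Lambda-\epsilon(U-W_t)\big]=\tfrac12\big[W_t^\epsilon-m\big].\qquad∎$$

### Proof of Proposition 5.3

KG chooses an alternative of precision less than 1 at most $M$ times. Since $W_{1/4}(S^n)$ is a submartingale, we may spend up to $M$ measurements and then assume that its choice $y$ has $\beta_y\ge1$. In every such state, Lemmas 4.2 and 4.3 give

$$W_{1/3}-m\le M\nu_y(1).\tag{11}$$

Write $\nu=\nu_y(1)\le1$. Let $t_y=4/3$, let $t_x=1/3$ for $x\ne y$, and put

$$\gamma=W_{\mathbf t}(s)-W_{1/4}(s),\qquad\kappa=1/(32M^4).$$

We first show that

$$\gamma\ge\kappa\nu/24.\tag{12}$$

Let $I=\{x:\beta_x<\kappa\}$. By Lemma 4.2, this set contains neither $y$, nor a rival of $y$, nor a leader. Since $\Phi$ is $\frac12$-Lipschitz,

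$$f(-\zeta)=\int_\zeta^\infty\Phi(-u)\,du\ge\Phi(-\zeta)^2.$$

For $x\in I$ put $\zeta_x=\Delta_x/\sqrt{v(\beta_x,1)}$. Then $1\ge\nu_x(1)\ge(2\kappa)^{-1/2}\Phi(-\zeta_x)^2$, so

$$\mathbb P(\mu_x(1/4)>m)\le\Phi(-\zeta_x)\le1/(2M).$$

Hence $A:=\max_{x\in I}\mu_x(1/4)$ is at most $m$ with probability at least $1/2$. We take $A=-\infty$ if $I$ is empty.

For $\lambda\ge0$ and fresh independent standard normal $Z_x$, define

$$h(\lambda)=\mathbb E\Big[A\vee\max_{x\notin I}\big(\mu_x+\lambda\sqrt{v(\beta_x,3t_x/4)}\,Z_x\big)\,\Big|\,A\Big].$$

This function is convex and nondecreasing, and $\mathbb Eh(1)=W_{3\mathbf t/4}\ge W_{1/4}$. For $x\notin I$ of finite precision,

$$\frac{v(\beta_x,t_x)}{v(\beta_x,3t_x/4)}=1+\frac{\beta_x}{3(\beta_x+t_x)}\ge1+\frac\kappa5\ge\Big(1+\frac\kappa{12}\Big)^2.$$

Thus $W_{\mathbf t}\ge\mathbb Eh(1+\kappa/12)$, and convexity gives $\gamma\ge\frac\kappa{12}\mathbb E[h(1)-h(0)]$. On $\{A\le m\}$ we have $h(0)=m$. We also have $h(1)\ge m+\nu$, because $3t_y/4=1$ and the rivals of $y$ lie outside $I$. This proves (12).

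Now let $\sigma_1<\sigma_2<\cdots$ be the times $n\ge1$ at which the choice of KG has precision at least 1. Then $\sigma_i\le M+i$. The first measurement is of $y$, so Proposition 3.1 gives

$$\mathbb E\,W_{1/3}(S^{\sigma_i})\ge\mathbb E\,W_{1/3}(S^1)=W_{\mathbf t}(s).$$

Put $a_i=W_{\mathbf t}(s)-\mathbb E\,m^{\sigma_i}$. By (11), the measurement at time $\sigma_i$ gains at least $a_i/M$ in expectation. Hence $a_{i+1}\le(1-1/M)a_i$. By (11) and (12),

$$a_1\le W_{\mathbf t}(s)-m\le\gamma+M\nu\le(1+768M^5)\gamma.$$

So $a_i\le\gamma$ for some $i\le CM\log M$, and then $V^{KG}(s;M+i)\ge W_{1/4}(s)$. ∎

### Proof of Theorem 7.1

Fix an integer $k\ge1$ and real numbers $\beta\ge2k$ and $\ell>0$. Put

$$\Delta=\sqrt{2\ell/k},\qquad d=4k\Delta/\beta,\qquad\rho=Mk^{-1/2}e^{-\ell}.$$

Then $\beta d^2=32k\ell/\beta$. Let alternative 1 be known to have value 0. Give alternative 2 mean $-d$ and precision $\beta$. Give each $y\ge3$ mean $-\Delta$ and precision $k$.

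Let $E$ be the event that all paths with $y\ge3$ remain in $(-2\Delta,0)$ forever. The reflection principle gives $\mathbb P(E^c)\le2Me^{-\ell}$.

On $E$, alternative 1 is the leader until alternative 2 is measured. During this period, any $y\ge3$ measured fewer than $k$ times has precision at most $2k-1<\beta$, and

$$\frac{\Delta_y^n}{\sqrt{v(\beta_y^n,1)}}\le4k\Delta=\beta d\le\frac d{\sqrt{v(\beta,1)}}.$$

Its one-step gain therefore exceeds that of alternative 2. So on $E$, alternative 2 receives none of the first $(M-2)k$ measurements.

We have $\sum_{y\ge3}\mathbb EY_y^+\le\rho$ and $\mathbb EY_2^+=\psi(1/\beta,d)\le k^{-1/2}$. Also, $E$ is independent of $Y_2$. For $T\le(M-2)k$ it follows that

$$V^{KG}(s;T)\le\rho+\mathbb E[Y_2^+;\eta_2^T\ge1]\le\rho+\mathbb P(E^c)\,\mathbb EY_2^+\le3\rho.\tag{13}$$

Measuring only alternative 2 shows that $V(s;N)\ge\psi(v(\beta,N),d)$.

For (i), take $\beta=N$ and $k=\lfloor N/100\rfloor$, and let $\ell\to\infty$. Then $d^2/(2v(N,N))=Nd^2\le0.32\,\ell$, so $V(s;N)\ge e^{-(0.32+o(1))\ell}$. This eventually exceeds the bound in (13).

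For (ii) and (iii), take $\ell=3\log M$ and $\beta=32k\ell$. Then $\beta d^2=1$ and $\rho\le C\beta^{-1/2}/M$. Moreover,

$$f(-1)\beta^{-1/2}\le U(s)\le f(-1)\beta^{-1/2}+\rho.$$

The function $\psi$ is 1-Lipschitz in $\sqrt v$, and $\beta^{-1/2}-\sqrt{v(\beta,N)}\le\beta^{1/2}/N$. Therefore

$$0<U(s)-V(s;N)\le C\Big(\frac1M+\frac{k\log M}N\Big)U(s),\tag{14}$$

where positivity follows from $V(s;N)\le W_N(s)<U(s)$. For large $M$, (13) also gives $U(s)-V^{KG}(s;T)\ge U(s)/2$ whenever $T\le(M-2)k$.

To obtain (ii), choose $k=\lfloor c'N/\log M\rfloor$ with $c'$ so small that, for large $M$, the right side of (14) is at most $U(s)/5$. The hypothesis $N\ge C\log M$ ensures $k\ge1$. To obtain (iii), choose $k=\lceil N/(M-2)\rceil\le2N/(M-2)$. ∎
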